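# The Spaces Generated by the Pre-Orthogonal Greedy Algorithm in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit disc, the pre-orthogonal greedy algorithm (Pre-OGA) generates spans of Takenaka–Malmquist (TM) systems. We ask what it generates on the polydisc under the product-Szegő dictionary, where a repeated parameter is defined by a limit.

(i) Every generated space is the orthogonal complement of an integrally closed ideal of finite codimension with zeros in the polydisc. Conversely, each such ideal is produced by maximal selections from a polynomial signal, up to additional simple nodes. In particular, iterated directional derivatives of the kernel do not supply all maximal selections.

(ii) We find the least dimension of a generated space, weak selections being allowed, that contains a given product-TM space. In two variables we do the same for any finite combination of kernels and their derivatives. For the $N\times N$ Fourier block the answer is $(3N^2-N)/2$.

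(iii) The ideal property implies that Pre-OGA attains every algebraic rate at which a signal is approximated by kernels along an interpolating sequence.

## I. Introduction

Adaptive Fourier decomposition (AFD) expands a Hardy space function in Szegő kernels whose parameters are chosen one at a time, each giving the largest gain of energy [3]. On the disc $\mathbb D$, the parameters $a_1,\dots,a_n$ produce the TM system

$$B_k(z)=\frac{\sqrt{1-|a_k|^2}}{1-\bar a_kz}\prod_{l<k}\frac{z-a_l}{1-\bar a_lz},\qquad k=1,\dots,n.$$

Its span is $H^2\ominus BH^2$, where $B$ is the Blaschke product with these zeros. Repeating a parameter adds the next derivative of the kernel.

Qian [2] introduced two extensions to the bidisc. Product AFD uses tensor products of TM systems. Pre-OGA orthogonalizes each candidate kernel against the earlier ones before measuring its gain. Gao, Qian, Temlyakov and Cao [1] implemented both, compared them with Fourier sums having the same number of terms, and proved a posteriori error bounds. The supremum in a Pre-OGA step may be reached only as the new parameter tends to an old one. In [1], [2] these limits are described by the *complete dictionary* of iterated directional derivatives. Both papers point to the absence of Blaschke products as the main difficulty in several variables.

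This suggests a question that does not seem to have been asked: *which spaces does Pre-OGA generate in several variables, and how do they compare with those of Product AFD?*

Limits in which all nodes move at once have been studied extensively. In two variables every ideal of finite codimension is a limit of ideals of distinct points [4], [5], and in three or more variables this fails (see [6]). Pre-OGA is more rigid, because the old nodes are frozen while the new one moves.

We show that this rigidity singles out the integrally closed ideals, which Zariski called *complete* [7]. The algebraic part of the argument is short. It rests on the growth criterion of Lejeune-Jalabert and Teissier [8], and the existence of saturated chains of complete ideals is due to Watanabe [9]. The behaviour of the kernel of a submodule near its zeros was studied through blow-ups by Biswas and Misra [10].

The main work lies in two further steps. The first is to construct a signal that forces the maximal selection principle through a prescribed chain. The second is to compute exactly how many extra terms completeness costs. For the Fourier block of side $N$ in $d$ variables, the cost is a factor tending to $(d+1)/2$ as $N\to\infty$.

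Section II classifies the generated spaces, and Section III realizes them by maximal selections. Section IV contains the dimension formulas and Section V the error bound. Examples and conclusions follow in Sections VI and VII.

## II. Pre-OGA and Complete Ideals

### A. The Algorithm

Let $H=H^2(\mathbb D^d)$ and

$$k_a(z)=\prod_{l=1}^d\frac1{1-\bar a_lz_l},\qquad \tau(a)=\prod_{l=1}^d\sqrt{1-|a_l|^2},\qquad e_a=\tau(a)k_a .$$

Let $V$ be a finite-dimensional subspace and $Q$ the projection onto $V^\perp$. For $e_a\notin V$ put $\xi^a=Qe_a/\|Qe_a\|$. Denote by $X(V)$ the norm closure of the set of unimodular multiples of these vectors.

A *run* on $f\in H$ with weakness $t\in(0,1]$ starts from $V_0=\{0\}$. While the remainder $g_{n-1}=f-P_{V_{n-1}}f$ is nonzero, it chooses $\xi_n\in X(V_{n-1})$ with

$$|\langle f,\xi_n\rangle|\ge t\sup_a|\langle f,\xi^a\rangle| \tag{1}$$

and sets $V_n=V_{n-1}\oplus\mathbb C\xi_n$. The run is *maximal* if $t=1$. In [1] limit vectors are introduced in order to reach $t=1$. We admit them for every $t$. A *Pre-OGA space* is a space $V_n$ of some run.

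### B. Ideals

Let $R=\mathbb C[z_1,\dots,z_d]$. By an ideal of $R$ we always mean one whose codimension $\ell(I)$ is finite and whose zero set $Z(I)$ lies in $\mathbb D^d$. The points of $Z(I)$ are its *nodes*, and $\mathfrak m_p$ is the maximal ideal at $p$.

Let $\mathcal O_p$ be the ring of holomorphic germs at $p$, and put $I_p=I\mathcal O_p$. Then $R/I\cong\bigoplus_p\mathcal O_p/I_p$, and the finitely many proper components $I_p$ can be prescribed independently. Put

$$[I]=\{h\in H: h\in I_p\text{ for all }p\},\qquad V(I)=[I]^\perp .$$

The spaces $[I]$ are the invariant subspaces of finite codimension [11]. The space $V(I)$ has dimension $\ell(I)$ and consists of combinations of kernels and their derivatives at the nodes. Polynomials are dense in every closed subspace of finite codimension, so $I$ is dense in $[I]$.

Fix generators $q_i$ of $I$ and write $|I|=\max_i|q_i|$. The *integral closure* $\bar I$ is the ideal with components

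$$\bar I_p=\{h\in\mathcal O_p:\ |h|\le C|I|\text{ near }p\text{ for some }C\},$$

and $I$ is *complete* if $I=\bar I$. By [8], this agrees with the algebraic definition. Moreover, $h\in\bar I_p$ if and only if $\operatorname{ord}(h\circ\gamma)\ge\min_i\operatorname{ord}(q_i\circ\gamma)$ for every holomorphic arc $\gamma$ with $\gamma(0)=p$.

Since $\mathcal O_p/I_p$ has finite dimension, it follows that $I_p$ is complete exactly when

$$I_p=\{h:\ \operatorname{ord}(h\circ\gamma_i)\ge n_i\text{ for all }i\} \tag{2}$$

for finitely many nonconstant arcs $\gamma_i$ at $p$ and integers $n_i$. Thus $I$ is complete exactly when $V(I)$ is spanned by finitely many strings of derivatives along arcs,

$$\partial_{\bar s}^{\,j}k_{\gamma_i(s)}\big|_{s=0},\qquad 0\le j<n_i .$$

The arcs may be curved or singular.

### C. The Gram–Schmidt Denominator

Let $Q_I$ be the projection onto $[I]$ and put $v_I(a)=\|Q_Ie_a\|$. This is the quantity that enters the a posteriori bounds of [1]. For $V=V(I)$ we have

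$$\langle h,\xi^a\rangle=\frac{\tau(a)h(a)}{v_I(a)},\qquad h\in[I],\quad a\notin Z(I). \tag{3}$$

Write $\varphi_{b,l}(z)=(z_l-b_l)/(1-\bar b_lz_l)$. The formula $\rho(a,b)=\max_l|\varphi_{b,l}(a)|$ defines a metric. The operator $U_bh=e_b\,(h\circ\varphi_b)$ is unitary and maps $[\mathfrak m_0^k]$ onto $[\mathfrak m_b^k]$. It maps $e_{\varphi_b(a)}$ to a unimodular multiple of $e_a$.

**Lemma 1.** *The following estimates hold on $\mathbb D^d$.*

*(a) If $\phi\in[I]$ and $\|\phi\|_\infty\le1$, then $v_I\ge|\phi|$.*

*(b) $v_I\asymp|I|$, with constants depending on $I$ and its generators.*

*(c) $v_{\mathfrak m_b^k}(a)\le d^{k/2}\rho(a,b)^k$.*

*Proof.* (a) The function $\phi e_a$ lies in the unit ball of $[I]$, and $\langle\phi e_a,e_a\rangle=\phi(a)$.

(b) The lower bound follows from (a). Away from $Z(I)$ we have $v_I\le1\le C|I|$. At a node $p$, choose $m$ with $\mathfrak m_p^m\subset I_p$, so that $|a-p|^m\le C|I|(a)$ near $p$.

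Let $h\in[I]$ with $\|h\|\le1$. Its Taylor polynomial of degree less than $m$ at $p$ lies in a bounded subset of a fixed finite-dimensional subspace of $I_p$. That polynomial is therefore uniformly $O(|I|)$ near $p$. The Taylor remainder is uniformly $O(|a-p|^m)$. Now use $v_I(a)=\tau(a)\sup_h|h(a)|$.

(c) Using $U_b$, assume $b=0$. Then

$$v_{\mathfrak m_0^k}(a)^2=\tau(a)^2\sum_{|\alpha|\ge k}|a^\alpha|^2\le\sum_{|\beta|=k}|a^\beta|^2\le d^k\rho(a,0)^{2k}.\qquad\blacksquare$$

### D. Classification

**Lemma 2.** *Let $V=V(I)$ and $a_j\notin Z(I)$. If $a_j$ tends to the boundary of $\mathbb D^d$, then $\xi^{a_j}\to0$ weakly. If $a_j\to p\in\mathbb D^d$, then $\xi^{a_j}$ has a norm convergent subsequence.*

*For every $\xi\in X(V)$ there is an ideal $J\subset I$ with $V\oplus\mathbb C\xi=V(J)$. If $I$ is complete, so is $J$.*

*Proof.* At the boundary, $e_a\to0$ weakly while $v_I$ stays bounded below. This proves the first assertion.

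Near an interior point $p$ we have $v_I(a)\ge c|a-p|^m$ for some $m$. Expand $k_a$ in powers of $\overline{a-p}$ through degree $m$. The remainder has norm $O(|a-p|^{m+1})$. Hence $\xi^a$ is within $O(|a-p|)$ of a fixed finite-dimensional space, which gives the second assertion.

So every $\xi\in X(V)$ is, up to a unimodular factor, a limit of vectors $\xi^{a_j}$ with $a_j\to p\in\mathbb D^d$. By (3),

$$\langle qh,\xi\rangle=q(p)\langle h,\xi\rangle,\qquad q\in R,\ h\in I.$$

Therefore $J=\{h\in I:\langle h,\xi\rangle=0\}$ is an ideal containing $\mathfrak m_pI$. It has codimension one in $I$, and $V(J)=V\oplus\mathbb C\xi$.

Suppose that $I$ is complete and $h\in\bar J$. Then $h\in\bar I=I$, and $|h|\le C\max_i|q_i|$ near $p$, where the $q_i$ generate $J$. Passing to the limit in (3) gives

$$|\langle h,\xi\rangle|\le C\max_i|\langle q_i,\xi\rangle|=0.$$

Hence $h\in J$. $\blacksquare$

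In particular, the supremum in (1) is attained in $X(V_{n-1})$, so maximal runs exist.

**Lemma 3.** *If $J\subsetneq I$ and $J$ is complete, then $X(V(I))$ meets $V(J)$.*

*Proof.* Take $h\in I\setminus J$. Since $h\notin\bar J$, there are points $a_j\to p\in Z(J)$ with $|h(a_j)|>j\,|J|(a_j)$. Then $a_j\notin Z(I)$, and $|J|(a_j)=o(v_I(a_j))$ by Lemma 1(a). By (3), any subsequential limit of $\xi^{a_j}$ is orthogonal to $J$. $\blacksquare$

A *complete chain* is a sequence $R=J_0\supset J_1\supset\dots\supset J_n$ of complete ideals with $\ell(J_k)=k$. Applying Lemmas 3 and 2 repeatedly, starting from $R$, shows that every complete ideal ends such a chain, in agreement with [9]. Lemma 3 also shows that, in any complete chain, each unit vector

$$\eta_k\in V(J_k)\ominus V(J_{k-1}) \tag{4}$$

belongs to $X(V(J_{k-1}))$.

**Theorem 1.** *The Pre-OGA spaces are exactly the spaces $V(J)$ with $J$ complete. For each fixed $t<1$, every complete chain is generated by a run with weakness $t$.*

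*Proof.* Necessity follows from Lemma 2 by induction. Conversely, given a complete chain, take $f=\sum_{k=1}^n\varepsilon^k\eta_k$ with $\varepsilon=\sqrt{1-t^2}$. Then

$$\|g_{k-1}\|\le\varepsilon^k/t=|\langle f,\eta_k\rangle|/t,$$

so $\xi_k=\eta_k$ satisfies (1). $\blacksquare$

## III. Realization Under the Maximal Selection Principle

The last argument fails for $t=1$. Suppose that the first maximal node is the origin, which can be arranged by using $U_b$. Then $\tau|f|$ is maximal at $0$, so $\nabla f(0)=0$ and $g_1\in[\mathfrak m_0^2]$. An immediate repetition gains nothing, and the second node must be a new one. In one variable this double interpolation is observed in [12].

Thus an ideal with a single multiple node cannot be generated without additional nodes. We show that there is no other local restriction.

**Theorem 2.** *Let $R=J_0\supset\dots\supset J_n=J$ be a complete chain with $n\ge1$. There are a polynomial $f$ and an integer $T$ such that the spaces $V_1,\dots,V_T$ of a maximal run on $f$ are uniquely determined and have the following form. Each step either replaces the summand $V(J_{k-1})$ by $V(J_k)$, or adds a kernel $k_b$ at a new point $b\notin Z(J)$. Step $T$ is of the first kind, with $k=n$.*

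*Consequently, the local ideals that occur at the nodes of maximal runs are exactly the proper complete ones of finite codimension.*

The additional nodes will lie near the torus. Their kernels hide the next vector $\eta_k$ from the algorithm until they have themselves been selected.

### A. A Criterion for Maximality

**Lemma 4.** *Let $K\subset L\subset I$ be ideals with $V(L)=V(I)\oplus\mathbb C\xi$, where $\xi\in X(V(I))$. Suppose that $v_Iv_K\le Av_L^2$ on $\mathbb D^d$. Let $g=c\xi+u$ with $u\in[K]$ and $|c|>2A\|u\|$. Then $|\langle g,\cdot\rangle|$ attains its maximum on $X(V(I))$ exactly at the unimodular multiples of $\xi$.*

*Proof.* For $\eta\in X(V(I))$ put $\delta=1-|\langle\xi,\eta\rangle|^2$. If $\eta=\xi^a$, then $\delta=v_L(a)^2/v_I(a)^2$, and

$$|\langle u,\eta\rangle|\le\|u\|\,v_K(a)/v_I(a)\le A\|u\|\delta .$$

The inequality between the outer terms extends to all $\eta$ by continuity. Hence $|\langle g,\eta\rangle|\le|c|-(|c|/2-A\|u\|)\delta$. $\blacksquare$

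### B. Proof of Theorem 2

*Step 1: the schedule.* Put $W=V(J^2)$ and $W_k=W\ominus V(J_k)$. There will be $n$ *main* steps, the $k$th of which passes from $J_{k-1}$ to $J_k$. Between the $k$th and the $(k+1)$st we insert *round $k$*, consisting of $\dim W_k$ *auxiliary* steps. Number all steps $1,\dots,T$. For $j<T$, let $j^*$ be the first main step after $j$.

Functions in $W_k$ are holomorphic on the closed polydisc. The reproducing kernels of $W_k$ at points of $\mathbb T^d$ span $W_k$, and $W_k$ contains the vector $\eta_{k+1}$ of (4). For $j$ in round $k$, choose $\zeta_j\in\mathbb T^d$ so that the corresponding kernels $\kappa_j$ form a basis of $W_k$ and

$$\eta_{k+1}=-\sum_{j\text{ in round }k}\alpha_j\kappa_j,\qquad\text{with all }\alpha_j\ne0. \tag{5}$$

By Cramer's rule this requires finitely many determinants to be nonzero. Each is a real-analytic function of the points and does not vanish identically, so a generic choice works. We also arrange that any two of the points $\zeta_j$, from whichever rounds, differ in every coordinate.

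Let $p_j=3^{T-j}$, and let $\varepsilon>0$ be small. For auxiliary $j$, let $b_j$ be the positive multiple of $\zeta_j$ with

$$\tau_j:=\tau(b_j)=\varepsilon^{p_j-p_{j^*}}.$$

If $k$ main steps occur among the first $i$, put

$$I_i=J_k\cap\bigcap_{\text{auxiliary }j\le i}\mathfrak m_{b_j}.$$

These ideals form a complete chain. Let $\xi_i$ be a unit vector in $V(I_i)\ominus V(I_{i-1})$. Then $\xi_i\in X(V(I_{i-1}))$.

Finally, put $K_i=I_i\cap J^2$ for main $i$, and $K_i=I_i\cap\mathfrak m_{b_i}^2$ for auxiliary $i$. All limits below are taken as $\varepsilon\to0$.

*Step 2: a uniform constant.* For small $\varepsilon$, the $b_j$ are at $\rho$-distance at least $1/2$ from one another and from $Z(J)$. Let $L$ be one of $J_0,\dots,J_n,J^2$, and let $I=L\cap\bigcap_j\mathfrak m_{b_j}^{\nu_j}$ with $\nu_j\in\{0,1,2\}$. Then

$$v_I(a)\asymp|L|(a)\prod_j\rho(a,b_j)^{\nu_j}, \tag{6}$$

with constants independent of $\varepsilon$.

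For the lower bound, apply Lemma 1(a) to the product of a normalized generator of $L$ and suitable factors $\varphi_{b_j,l}^{\nu_j}$. For the upper bound, Lemma 1(b) and (c) bound $v_I$ by a constant times each single factor in (6). By separation, at every point all factors but at most one exceed a fixed positive constant.

Since $|J_{k-1}|\,|J^2|\le C|J_k|^2$, formula (6) gives a constant $A$, independent of $\varepsilon$, such that

$$v_{I_{i-1}}v_{K_i}\le Av_{I_i}^2,\qquad 1\le i\le T. \tag{7}$$

*Step 3: near orthogonality.* The space $E_j=V(\mathfrak m_{b_j}^2)$ has the orthonormal basis $e_{b_j},\varphi_{b_j,1}e_{b_j},\dots,\varphi_{b_j,d}e_{b_j}$. For $u\in H$ we have

$$\langle u,e_b\rangle=\tau(b)u(b),\qquad \langle u,\varphi_{b,l}e_b\rangle=\tau(b)\big[(1-|b_l|^2)\partial_lu(b)-\bar b_lu(b)\big].$$

Unit vectors of $W$, and of $E_i$ with $i\ne j$, have uniformly bounded values and gradients at $b_j$. Hence

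$$\|P_{E_j}P_W\|=O(\tau_j),\qquad \|P_{E_j}P_{E_i}\|=O(\tau_j)\quad(i\ne j). \tag{8}$$

In particular, the joint Gram matrix of orthonormal bases of $W$ and of all the $E_j$ tends to the identity.

Let $j$ belong to round $k$. By (8),

$$Q_{I_{j-1}}e_{b_j}=e_{b_j}-w-\sum_{\text{auxiliary }i<j}\lambda_ie_{b_i},$$

where $w\in V(J_k)$ and $\|w\|+\sum|\lambda_i|=O(\tau_j)$. The projection onto $W_k$ annihilates $w$ and reduces the sum to $o(\tau_j)$. Similarly, $Q_{I_{j^*-1}}\eta_{k+1}=\eta_{k+1}+o(1)$.

Both $\xi_j$ and $\xi_{j^*}$ are orthogonal to $V(J_k)$. With suitable phases we therefore have, in $W_k$,

$$P_W\xi_j=\tau_j(\kappa_j+o(1)),\qquad P_W\xi_{j^*}=\eta_{k+1}+o(1). \tag{9}$$

Next, let $i$ be auxiliary and let $j>i$ be any step. The vector $\xi_j$ is the sum of a bounded element of $W$ and a bounded combination of the auxiliary kernels. By (8), $P_{E_i}\xi_j$ is a multiple of $e_{b_i}$ plus $O(\tau_i)$. It is also orthogonal to $e_{b_i}$. Thus

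$$\|P_{E_i}\xi_j\|=O(\tau_i). \tag{10}$$

*Step 4: the signal.* Put $c_i=\varepsilon^{-p_i}$ at the main steps. In each round, determine the auxiliary coefficients from

$$P_W\Big(c_{j^*}\xi_{j^*}+\sum_{j\text{ in the round}}c_j\xi_j\Big)=0, \tag{11}$$

where $j^*$ is the main step following the round. By (5) and (9) this system is solvable, and $c_j=(\alpha_j+o(1))c_{j^*}/\tau_j$. So $|c_i|\asymp\varepsilon^{-p_i}$ for every $i$.

By near orthogonality there is $h\in W+\sum E_i$ with

$$P_Wh=0,\qquad P_{E_i}h=-P_{E_i}\sum_{j>i}c_j\xi_j\quad\text{for all auxiliary }i. \tag{12}$$

Since $p_i-p_{i^*}\ge2p_{i+1}$, estimate (10) gives

$$\|h\|\le C\max_i\tau_i\,\varepsilon^{-p_{i+1}}\longrightarrow0 .$$

If $n=1$, take $h=0$. We have $\xi_j(b_i)=0$ for $j>i$, so (12) also gives $h(b_i)=0$. Hence $h\in[I_T]$.

Set $f=\sum_{i=1}^Tc_i\xi_i+h$. Then $Q_{I_i}f=\sum_{j>i}c_j\xi_j+h$. This vector is orthogonal to $W$ for main $i$, by (11) and (12). It is orthogonal to $E_i$ for auxiliary $i$, by (12). Its norm is $o(|c_i|)$. For a sufficiently small fixed $\varepsilon$, therefore,

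$$Q_{I_i}f\in[K_i],\qquad |\langle f,\xi_i\rangle|>2A\|Q_{I_i}f\|,\qquad 1\le i\le T. \tag{13}$$

The first conditions in (13) define a closed subspace of finite codimension, and the second conditions are open. So some polynomial also satisfies (13). For that polynomial, (7), Lemma 4 and induction give $V_i=V(I_i)$ for all $i\le T$ in every maximal run. $\blacksquare$

## IV. The Number of Terms Needed to Contain a Given Signal

Let $f\ne0$ be a finite combination of kernels and their derivatives. Denote by $\pi(f)$ the least dimension of a Pre-OGA space containing $f$. No run on $f$, whatever its weakness, terminates in fewer than $\pi(f)$ steps.

The null space $J=J_f$ of the bilinear form $(q,h)\mapsto\langle qh,f\rangle$ on $R$ is the largest ideal orthogonal to $f$. Its codimension $r(f)$ is the rank of the Hankel matrix $(\hat f(\alpha+\beta))$. By Theorem 1,

$$\pi(f)=\min\{\ell(I):\ I\subset J_f,\ I\text{ complete}\}.$$

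This minimum is a sum of contributions from the nodes. In the proofs we therefore work in a single ring $\mathcal O_p$.

The form is nondegenerate on $\mathcal O_p/J$. For an ideal $L$, write $J:L=\{h:hL\subset J\}$. The annihilator of $(L+J)/J$ under the form is $(J:L)/J$, so

$$\ell(J:L)=\dim (L+J)/J. \tag{14}$$

### A. A Lower Bound in Any Number of Variables

**Lemma 5.** *With $J=J_f$,*

$$\pi(f)\ge\sum_{k\ge0}\dim\big(\overline{J^k}+J\big)/J .$$

Sums of this shape occur in the bounds of Huckaba and Marley for Hilbert coefficients [13].

*Proof.* Let $I\subset J$ be complete, and write it in the form (2). Put $\nu_i(h)=\operatorname{ord}(h\circ\gamma_i)$ and $\mu_i=\min_{q\in J}\nu_i(q)$, so that $1\le\mu_i<\infty$. A generic linear combination $G$ of generators of $J$ has $\nu_i(G)=\mu_i$ for every $i$. Define

$$I^{(k)}=\{h:\ \nu_i(h)\ge n_i-k\mu_i\text{ for all }i\}.$$

Then $I^{(0)}=I$, and $I^{(k)}=\mathcal O_p$ for large $k$. Since $I^{(k)}:(G)=I^{(k+1)}$, multiplication by $G$ identifies $\mathcal O_p/I^{(k+1)}$ with $(I^{(k)}+(G))/I^{(k)}$. Thus

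$$\ell(I^{(k)})-\ell(I^{(k+1)})=\ell\big(I^{(k)}+(G)\big).$$

Elements of $\overline{J^k}$ satisfy $\nu_i\ge k\mu_i$, so $I^{(k)}\overline{J^k}\subset I\subset J$. As $G\in J$, we obtain $I^{(k)}+(G)\subset J:\overline{J^k}$. Apply (14) and sum over $k$. $\blacksquare$

### B. Product-TM Spaces

A product-TM space is the tensor product of the spans of $d$ finite TM systems. It equals $V(J)$ with $J=(P_1(z_1),\dots,P_d(z_d))$, where the zeros of $P_l$ are the parameters of the $l$th system. At a node $p$, let $N_l(p)$ be the multiplicity of the coordinate $p_l$ as a zero of $P_l$.

**Theorem 3.** *The least dimension of a Pre-OGA space containing this product-TM space is*

$$\sum_{p\in Z(J)}\ \sum_{0\le\beta_l<N_l(p)}\left(1+\left\lfloor\frac{\beta_1}{N_1(p)}+\dots+\frac{\beta_d}{N_d(p)}\right\rfloor\right). \tag{15}$$

*For the Fourier block $\operatorname{span}\{z^\beta:0\le\beta_l<N\}$, this number is*

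$$\frac{(d+1)N^d-(d-1)N^{d-1}}2. \tag{16}$$

*Proof.* At a node put $x=z-p$, $\beta^*=(N_1-1,\dots,N_d-1)$ and $\omega(\beta)=\sum_l\beta_l/N_l$. Call $\{\beta:0\le\beta\le\beta^*\}$ the box. The local ideal is $(x_1^{N_1},\dots,x_d^{N_d})$, which is the largest ideal on which the Taylor coefficient $h_{\beta^*}$ vanishes. So $J=J_f$, where $f$ represents the sum of these coefficient functionals over the nodes. The required number is $\pi(f)$.

With the generators $x_l^{N_l}$ we have $|x^\beta|\le|J|^{\omega(\beta)}$. Hence $x^\beta\in\overline{J^k}$ whenever $k\le\omega(\beta)$. The monomials of the box are independent modulo $J$, so Lemma 5 gives the lower bound (15).

For the upper bound, put $M=N_1\cdots N_d$ and consider the arcs

$$\gamma_\theta(s)=p+\big(\theta_1s^{M/N_1},\dots,\theta_ds^{M/N_d}\big),\qquad \theta_l^{N_l}=1.$$

Let $I$ consist of the germs $h=\sum h_\alpha x^\alpha$ with $\operatorname{ord}(h\circ\gamma_\theta)>M\omega(\beta^*)$ for all $\theta$. It is complete by (2). Fourier inversion in $\theta$ turns its defining conditions into

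$$\sum_{\mu\ge0,\ |\mu|=k}h_{\beta+(N_1\mu_1,\dots,N_d\mu_d)}=0,$$

one for each $\beta$ in the box and each integer $k$ with $0\le k\le\omega(\beta^*-\beta)$.

These equations involve disjoint sets of coefficients, so they are independent. The substitution $\beta\mapsto\beta^*-\beta$ shows that their number is the inner sum in (15). One of them is $h_{\beta^*}=0$, and hence $I\subset J$.

Finally, suppose that all $N_l$ equal $N$. The mean of $|\beta|$ over the box is $d(N-1)/2$, and the mean of its residue modulo $N$ is $(N-1)/2$. So the mean of $\lfloor|\beta|/N\rfloor$ is $(d-1)(N-1)/(2N)$, which gives (16). $\blacksquare$

### C. Two Variables

On the bidisc the lower bound is exact for every $f$ of the kind considered here. We use three classical facts about $\mathcal O_p$ for $d=2$.

1. *Serre* [14, Cor. 21.20]. A proper ideal of finite codimension with Gorenstein quotient has two generators.

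2. *Noether, Bertini, Hoskin–Deligne* [15, Chs. 3, 4, 7, 8], [16, Ch. 14]. Let $J=(F,G)$ be proper and of finite codimension. Let $m_i$ be the multiplicities of the base points of the pencil spanned by $F$ and $G$, including infinitely near points. Then
$$\ell(J)=\sum m_i^2,\qquad \ell(\bar J)=\sum\frac{m_i(m_i+1)}2.$$
A general member of the pencil is reduced and has delta invariant $\sum m_i(m_i-1)/2$.

3. *Apéry–Gorenstein* [15, Chs. 3, 4]. Let $S$ be the local ring of a reduced plane curve germ and $\tilde S$ its normalization. The conductor $\mathfrak c$ is the largest ideal of $\tilde S$ contained in $S$. Its codimension in $S$ equals the delta invariant $\dim\tilde S/S$.

**Theorem 4.** *Let $d=2$, and let $f\ne0$ be a finite combination of kernels and their derivatives. Let $m_i$ run over the base point multiplicities of $J_f$ at all nodes. Then*

$$\pi(f)=2r(f)-\ell(\overline{J_f})=\sum_i\frac{m_i(3m_i-1)}2\le\frac{3r(f)-\sqrt{r(f)}}2 .$$

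*The last inequality is an equality for $f=(z_1z_2)^{N-1}$.*

*Proof.* The terms $k=0,1$ in Lemma 5 give $\pi(f)\ge2r(f)-\ell(\overline{J_f})$.

For the converse, work at one node. The algebra $\mathcal O_p/J$ is Gorenstein, because the form $\langle qh,f\rangle$ is nondegenerate on it. So $J=(F,G)$, and we may take $F$ to be a general member of the pencil.

Put $S=\mathcal O_p/(F)$. Its normalization is $\tilde S=\prod_j\mathbb C\{s_j\}$, with one factor for each branch $\gamma_j$. The element $G$ is not a zero divisor in $S$. Hence $G\mathfrak c$ is an ideal of $\tilde S$ of the form $\prod_j s_j^{n_j}\mathbb C\{s_j\}$, and it lies in $GS$.

The preimage $I$ of $G\mathfrak c$ in $\mathcal O_p$ therefore has the form (2) and is contained in $J$. Moreover,

$$\ell(I)=\dim S/GS+\dim GS/G\mathfrak c=\ell(J)+\dim S/\mathfrak c .$$

By facts 2 and 3, this equals $\sum m_i(3m_i-1)/2=2\ell(J)-\ell(\bar J)$. Summing over the nodes proves both equalities.

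The inequality follows from $\sum m_i\ge(\sum m_i^2)^{1/2}$. For $f=(z_1z_2)^{N-1}$ we have $r(f)=N^2$, and (16) applies. $\blacksquare$

*Remark 1.* The largest Pre-OGA space inside $V(J_f)$ is $V(\overline{J_f})$. So in two variables the best inner and outer Pre-OGA spaces miss the dimension of $V(J_f)$ by the same amount.

## V. An Error Bound From the Ideal Property

The a posteriori bound for weak Pre-OGA in [1] involves the distances from the atoms of the signal to the current space. Without information on these distances it gives the order $n^{-1/2}$. The invariance of $[I]$ controls them by the remainder itself. The rest of the argument follows the usual scheme for Lebesgue-type inequalities [17].

**Theorem 5.** *Let $p_1,\dots,p_m\in\mathbb D^d$. Suppose that every choice of signs at these points is interpolated by some $\phi\in H^\infty(\mathbb D^d)$ with $\|\phi\|_\infty\le M$. Let $\sigma$ be the distance from $f\in H$ to $\operatorname{span}\{e_{p_k}\}$. Then every run on $f$ with weakness $t$ satisfies*

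$$\|g_{n+j}\|\le\max\left\{2\sigma,\ e^{-t^2j/(18M^2m)}\|g_n\|\right\},\qquad n,j\ge0. \tag{17}$$

*Proof.* Let $u=\sum c_ke_{p_k}$ satisfy $\|f-u\|=\sigma$. Let $V(I)$ be the current space and $g=Q_If$ the current remainder.

The multiplication operator $M_\phi$ preserves $[I]$, so $Q_IM_\phi^*=Q_IM_\phi^*Q_I$. Also $M_\phi^*e_p=\overline{\phi(p)}e_p$. Hence $\|\sum\pm c_kQ_Ie_{p_k}\|\le M\|Q_Iu\|$ for all signs. Averaging the squares gives

$$\sum_k|c_k|^2v_I(p_k)^2\le M^2\|Q_Iu\|^2 .$$

Let $\Lambda$ be the supremum in (1), so that $|\langle g,e_a\rangle|\le\Lambda v_I(a)$ for all $a$. If $\|g\|>2\sigma$, then $\|Q_Iu\|\le\frac32\|g\|$, and

$$\tfrac12\|g\|^2\le|\langle g,u\rangle|\le\Lambda\sum_k|c_k|v_I(p_k)\le\tfrac32\Lambda M\sqrt m\,\|g\| .$$

The next step therefore multiplies $\|g\|^2$ by at most $1-t^2/(9M^2m)$. Since the errors never increase, (17) follows. $\blacksquare$

*Remark 2.* Taking $\sigma=0$ gives geometric convergence on each finite sum of distinct kernels.

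Now let $(p_k)$ be an interpolating sequence for $H^\infty(\mathbb D^d)$, so that $M$ can be taken independent of $m$. Suppose that its first $m$ kernels approximate $f$ with error $O(m^{-s})$, where $s>0$ is arbitrary. Choose an integer $\lambda$ with $e^{-t^2\lambda/(18M^2)}\le2^{-s}$, and apply (17) successively with $m=2^l$ and $j=\lambda2^l$. The error after $\lambda(2^{l+1}-1)$ steps is $O(2^{-ls})$. Hence $\|g_n\|=O(n^{-s})$.

## VI. Examples With Two Variables

We write $(z,w)$ for the variables.

*Directional derivatives are not enough.* Along the parabola $\gamma(s)=(s,s^2)$,

$$k_{\gamma(s)}=1+\bar sz+\bar s^2(z^2+w)+\cdots .$$

So the functions $1,\ z,\ z^2+w$ define a complete chain. By Theorem 2, some polynomial signal forces

$$V_{T-1}=\operatorname{span}\{1,z\}+\operatorname{span}\{k_{b_j}\},\qquad V_T=V_{T-1}+\mathbb C(z^2+w).$$

Derivative kernels at different points are linearly independent. An element of the complete dictionary lying in $V_T\setminus V_{T-1}$ would therefore be based at the origin, and would equal $\alpha+\beta z+c(z^2+w)$ with $c\ne0$.

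However, the kernel is unchanged when its parameter and its variable both change sign. Every iterated derivative at the origin in fixed directions is thus an even or an odd polynomial, also when one normalizes between differentiations. The function $\alpha+\beta z+c(z^2+w)$ is neither.

So the unique maximal selection at step $T$ is not the orthogonalization of any element of the complete dictionary. The limit formula in [1, Sec. II-C] does not cover this step, because its denominator vanishes when the tangential derivative already lies in the span.

*Fourier and Product AFD spaces.* A monomial ideal is complete exactly when its exponent set contains every lattice point of its convex hull [16, Sec. 1.4]. Hence the triangular Fourier spaces, with $j+k<N$, and the hyperbolic crosses, with $(j+1)(k+1)\le N$, are Pre-OGA spaces.

By (15), a Product AFD space is a Pre-OGA space exactly when at least one of its two parameter lists has no repetition. For instance, $\operatorname{span}\{1,z,w,zw\}$ requires five terms:

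$$1,\quad z,\quad w,\quad z^2+zw+w^2,\quad z^2-zw+w^2 .$$

The 256-term Fourier block used in the image experiment of [1] requires 376.

*A substitute for Blaschke factorization.* In two variables, Zariski proved that products of complete ideals are complete, and that each complete ideal factors uniquely into simple complete ideals [7], [16, Ch. 14]. By Theorem 1, the Pre-OGA spaces of the bidisc are therefore indexed by finite multisets of simple factors. This parallels the indexing of TM spaces by the factors of a finite Blaschke product.

## VII. Conclusion

On the polydisc, complete ideals play the role for Pre-OGA that finite Blaschke products play for AFD. Weak runs generate exactly the corresponding spaces. Maximal runs generate all of them up to additional simple nodes, which cannot always be omitted. An implementation of maximal selection must therefore allow derivatives along curved and singular arcs.

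We have computed the least size of a Pre-OGA space containing any given product-TM space and, in two variables, any given finite combination of kernels and their derivatives. The number $\pi(f)$ bounds termination times from below, but we do not claim that a run started on $f$ attains it. For general $f$ in three or more variables we have only the lower bound of Lemma 5.
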